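\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\y}{\mathsf{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Maximum Entropy on the Mean is Bayes Optimal up to a Universal Constant for Symmetric Log-Concave Product Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method of maximum entropy on the mean (MEM) turns a prior distribution into a convex reconstruction problem. We ask how much of the information in the prior is lost in the process. When the pixels and the noise entries are independent, symmetric and log-concave, and MEM uses their laws, we prove that its mean squared error is at most a universal constant times that of the best possible estimator. The bound holds for each pixel and each linear functional of the image, for every known blur, noise level and dimension. We also obtain an explicit two-sided formula for the optimal error, and show that the entropy maximizing measure supplies error bars of the correct order on average. The proof replaces the MEM problem by a different random convex problem whose solution has exactly the same law. Counterexamples show that none of the three hypotheses can be dropped, and that neither MAP estimation nor Wiener filtering has this optimality property.
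\end{abstract}

\section{Introduction}

Deblurring is impossible without prior information, and a reconstruction method is only as good as the use it makes of that information. In \emph{maximum entropy on the mean} (MEM), the information is a probability measure $\mu$ on images \cite{DG,LBD}. Given a blur matrix $C$ and data $b$, the formulation of Rioux, Choksi, Hoheisel, Mar\'echal and Scarvelis \cite{RCHMS} returns the mean $\bar x$ of the measure
\[
 \bar Q=\argmin_Q\Big\{\mathcal K(Q,\mu)+\frac\alpha2\|b-C\,\E_Q[X]\|^2\Big\},
\]
where $\mathcal K$ is the Kullback--Leibler divergence. At the level of images,
\begin{equation}\label{eq:image}
 \bar x=\argmin_x\Big\{v(x)+\frac\alpha2\|b-Cx\|^2\Big\},
\end{equation}
where the \emph{Cram\'er transform} $v$ is the convex conjugate of the logarithmic moment-generating function of $\mu$. The default prior in \cite{RCHMS} makes the pixels independent and uniform on intervals, with short intervals for known pixels.

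Suppose that the image really is drawn from $\mu$ and that the noise is Gaussian with variance $1/\alpha$. The best reconstruction in mean square is then the posterior mean, a high-dimensional integral. MEM computes something else. Its classical Bayesian justification \cite{GG,LBD} concerns a limit in which the unknown is an average of many independent draws, and says nothing about a single draw. In this article we determine, up to a constant, what is lost by solving \eqref{eq:image} in place of computing the posterior mean.

It is convenient to treat image and noise together, as in \cite{LBD}. Let $Y\in\R^n$ have independent coordinates, and let $b=HY$ for a known matrix $H$. If $v_i$ is the Cram\'er transform of the prior assigned to $Y_i$, the MEM estimate is
\begin{equation}\label{eq:mem}
 \bar Y=\argmin\Big\{\sum_{i=1}^n v_i(m_i)\ :\ Hm=b\Big\}.
\end{equation}
Problem \eqref{eq:image} is the case $Y=(X,Z)$ and $H=[C,\mathrm{Id}]$, with $Z$ Gaussian. Taking $H=[CW,\mathrm{Id}]$ allows correlated images whose coefficients in a dictionary $W$ are independent.

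For $a\in\R^n$ and $\rho\in(0,\infty)^n$ put
\begin{equation}\label{eq:R}
 \cR_a(\rho)=\min_w\sum_{i=1}^n\rho_i\,(a-H^Tw)_i^2 .
\end{equation}
This would be the optimal mean squared error for $\ip aY$ if the $Y_i$ were Gaussian with variances $\rho_i$. Our main result, Theorem \ref{thm:main}, states that if the $Y_i$ have symmetric log-concave densities $f_i$, and these are used as priors, then
\begin{equation}\label{eq:intro}
 \E\ip a{\bar Y-Y}^2\ \asymp\ \inf_g\E\big(\ip aY-g(b)\big)^2\ \asymp\ \E\,\cR_a\big(s_1(|Y_1|)^2,\dots,s_n(|Y_n|)^2\big).
\end{equation}
Here $s_i(y)=\Pp(Y_i>y)/f_i(y)$ is the Mills ratio, and the implied constants are universal. Three comments indicate the scope of this statement.
\begin{itemize}
\item Since $a$ is arbitrary, \eqref{eq:intro} compares error covariance matrices. It controls the image itself, including the components that the blur annihilates. Nothing is assumed about the rank or conditioning of $H$.
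\item For a uniform prior, $s_i(|Y_i|)$ is the distance from $Y_i$ to the nearer end of its interval. Thus MEM performs, up to a constant, as if each pixel had a Gaussian prior of that width. It does so without knowing these distances.
\item The priors need not be exact. If they are symmetric and log-concave, with the true supports and with Mills ratios within a factor $\kappa$ of the true ones, the constants depend only on $\kappa$. This covers a fidelity parameter $\alpha$ that is wrong by a bounded factor.
\end{itemize}

The difficulty lies in the walls of $v_i$, that is, the regions where its curvature is very large. They are the reason MEM can beat linear methods. They also make $\bar Y$ so sensitive to $Y$ that a direct use of the Poincar\'e inequality does not give \eqref{eq:intro}. We observe that the law of $\bar Y-Y$ depends on the random functions $h\mapsto v_i'(Y_i+h)$ only through their one-point distributions. We may therefore \emph{rewire} these functions. We do so in such a way that the walls become symmetric and the remaining randomness acts only where the curvature is moderate.

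After a review of related results, Section \ref{sec:prelim} collects the tools we need. Section \ref{sec:rewire} constructs the rewired problem, and Section \ref{sec:risk} states and proves the main theorem. Section \ref{sec:compare} compares MEM with other estimators. Section \ref{sec:prior} shows what goes wrong without each hypothesis on the prior.

\subsection{Current Guarantees}

The stability theorem of \cite{RCHMS} bounds the Lipschitz constant of $b\mapsto\bar x$ by $2/\sigma_{\min}(C)$. Vaisbourd et al.\ \cite{VCGHS} study the identification of the MEM regularizer with the Cram\'er transform and develop algorithms for it. King-Roskamp et al.\ \cite{KCH,KRCH} prove that MEM with an empirical prior converges to MEM with the population prior, most recently at the parametric rate. These estimates compare one MEM solution with another. Ours compares the MEM solution with the ground truth.

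Relations between convex regularization and the posterior mean are known in other settings. For Gaussian denoising, the posterior mean solves a penalized least squares problem \cite{Gribonval}. For large random measurement matrices, losses tuned to the sampling ratio are asymptotically optimal; see \cite{BBEY,AG}. Pereyra \cite{Pereyra} studies MAP and posterior mean estimation in log-concave models under Bregman losses. For regression with uniform noise, Yi and Neykov \cite{YN} give finite-sample bounds for the Chebyshev estimator under random designs. They show that it can be suboptimal, and point out that the optimal equivariant estimator, a centroid, may be hard to compute. We know of no published bound like \eqref{eq:intro} for an arbitrary fixed matrix.

Several ingredients of our proof have precedents. Bounding a variance by an effective resistance is familiar from gradient fields \cite{NS}. Applying the Cram\'er--Rao inequality after revealing side information goes back to \cite{MC}. The idea of reversing a family of paths while preserving its marginals was suggested by Brenier's generalized incompressible flows \cite{Brenier}.

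\section{Preliminaries}\label{sec:prelim}

Symmetric laws are taken to be centred at the origin, which costs only a translation. For a symmetric log-concave density $f=e^{-V}$ on $\R$, write
\[
 S(y)=\int_y^\infty f,\qquad s(y)=\frac{S(y)}{f(y)},\qquad r(y)=\frac1{s(y)},\qquad I(t)=f(S^{-1}(t)).
\]
The hazard rate $r$ is nondecreasing. The function $I$ is concave on $(0,1)$, and $I(t)=I(1-t)$. For $0\le y<x$ in the interior of the support,
\begin{equation}\label{eq:mills}
 s'(y)=s(y)V'(y)-1\in[-1,0],\qquad \frac{x-y}{s(y)}\le 1+V(x)-V(y).
\end{equation}
The second bound follows by replacing $V$ by its chord on $[y,x]$ and using $t/(1-e^{-t})\le1+t$. If $y_1>y$ satisfies $V(y_1)=V(y)+1$, then
\begin{equation}\label{eq:y1}
 0.7\,s(y)\le y_1-y\le2s(y),\qquad V'(y_1)\ge\frac1{y_1-y}.
\end{equation}
For the first inequality, note that $S(y)\le f(y)(y_1-y)+f(y_1)/V'(y_1)$.

Two symmetric log-concave laws are \emph{$\kappa$-comparable} if they have the same support and their Mills ratios are within a factor $\kappa$ of each other on its positive half. From now on $f,V,S,s,r,I$ refer to the true law of a coordinate, and $v$ is the Cram\'er transform of a $\kappa$-comparable prior. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\kappa$.

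The function $v$ is even, and it is smooth and strictly convex in the interior of the support. It tends to $+\infty$ at the ends of the support. Tilting the prior by $e^{\lambda x}$ with $\lambda=v'(m)$ gives a log-concave law with mean $m$ and standard deviation
\[
 \sigma(m)=v''(m)^{-1/2}.
\]
In particular, the entropy maximizing measure for \eqref{eq:mem} has variances $\sigma_i(\bar Y_i)^2$.

We quote two facts about a log-concave density $p$ on $\R$ with mean $0$ and variance $1$. Its third moment is at most $2$ in absolute value \cite{BE}. Moreover $p\le1$, $p(0)\ge1/8$, and $p\ge p(0)/2$ on $[-1/9,1/9]$ \cite[Lemma 5.5 and Theorem 5.14]{LV}.

\begin{lemma}\label{lem:oned}
The function $\sigma$ is $1$-Lipschitz, and $|1/\sigma(m)-1/\sigma(0)|\le|v'(m)|$. For $y\ge0$,
\[
 r(y)\asymp v'(y)+\frac1{\sigma(y)}\asymp v'(y)+\frac1{\sigma(0)}.
\]
In particular $s(y)\lesssim\sigma(y)$ and $s(0)\asymp\sigma(0)$.
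\end{lemma}

\begin{proof}
The derivative $\sigma'$ is half the standardized third moment of the tilted law, so $|\sigma'|\le1$. Hence $|(1/\sigma)'|\le v''$, and we integrate. Let $p$ be the tilted density with mean $y$. The Mills ratio of the prior at $y$ equals
\[
 \int_0^\infty\frac{p(y+x)}{p(y)}\,e^{-v'(y)x}\dd x.
\]
The fraction is at most $8$, has integral at most $8\sigma(y)$, and is at least $1/2$ on $[0,\sigma(y)/9]$. The integral is therefore comparable to $\min(\sigma(y),1/v'(y))$.
\end{proof}

Next we record the properties of $\cR_a$. Let $E=\ker H$, and let products of vectors be taken coordinatewise. Then
\begin{equation}\label{eq:thomson}
 \cR_a(\rho)=\min_{J\in a+E^\perp}\sum_i\rho_iJ_i^2=\max\Big\{\ip ae^2:\ e\in E,\ \sum_i e_i^2/\rho_i\le1\Big\}.
\end{equation}
Thus $\cR_a$ is concave, nondecreasing and homogeneous of degree one. The minimizer $J(\rho)$ satisfies $\rho J(\rho)\in E$. For fixed $a$ and $H$, it is bounded uniformly in $\rho$ \cite{Stewart}.

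\begin{lemma}\label{lem:linear}
If $h=\rho\lambda+\zeta\in E$ and $\lambda+\tau a\in E^\perp$, then $\ip ah=\ip{J(\rho)}\zeta-\tau\cR_a(\rho)$.
\end{lemma}

\begin{proof}
With $J=J(\rho)$ we have $\ip ah=\ip Jh=\ip{\rho J}\lambda+\ip J\zeta$. Since $\rho J\in E$, we get $\ip{\rho J}\lambda=-\tau\ip{\rho J}a=-\tau\ip{\rho J}J$.
\end{proof}

Call a density \emph{regular} if it equals $e^{-V}$ with $V$ smooth on $\R$ and $0<\inf V''\le\sup V''<\infty$. In Section \ref{sec:rewire} and in the lemmas of Section \ref{sec:risk}, all true laws and priors are regular. Then $\sigma$ is bounded above and away from zero, by the Brascamp--Lieb and Cram\'er--Rao inequalities. No implied constant depends on these bounds, and the appendix removes the assumption.

\section{Rewiring the MEM Problem}\label{sec:rewire}

\subsection{A Replacement Principle}

A \emph{curve} is an increasing homeomorphism of $\R$. Given curves $\Psi_1,\dots,\Psi_n$ and $\tau\in\R$, consider the system
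\begin{equation}\label{eq:system}
 h\in E,\qquad\lambda+\tau a\in E^\perp,\qquad h_i=\Psi_i(m_i),\qquad\lambda_i=v_i'(m_i).
\end{equation}
These are the optimality conditions for minimizing $\sum_iP_i(h_i)$ over $E$, where $P_i'=v_i'\circ\Psi_i^{-1}+\tau a_i$. Each $P_i$ is strictly convex and superlinear, so the solution exists and is unique. We take $\tau=0$ unless stated otherwise. The choice $\Psi_i(m)=m-Y_i$ gives $m=\bar Y$ and $h=\bar Y-Y$.

\begin{lemma}\label{lem:replace}
For independent random curves, the law of the solution $h$ of \eqref{eq:system} depends only on the laws of the real random variables $\Psi_i(m)$, for $1\le i\le n$ and $m\in\R$.
\end{lemma}

\begin{proof}
We replace the curves one at a time, so fix all but the $i$th. If $e_i=0$ for every $e\in E$, that curve does not affect $h$. Otherwise let
\[
 F(t)=\min\Big\{\sum_{j\ne i}P_j(h_j):\ h\in E,\ h_i=t\Big\}.
\]
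This is a finite convex function, and the minimizer $h(t)$ is unique. The solution is $h(t^*)$, where $t^*$ minimizes $F+P_i$. Now $t^*\le t$ exactly when $P_i'(t)\ge-F'_+(t)$. This event has the form $\{\Psi_i(m)\le t\}$ for a number $m$ that does not depend on $\Psi_i$.
\end{proof}

Our task is to build a convenient random curve $\Psi$ for which $\Psi(m)$ has the law of $m-Y$, that is,
\begin{equation}\label{eq:marginal}
 \Pp(\Psi(m)\le h)=S(m-h)\qquad(h,m\in\R).
\end{equation}
We work with one coordinate and drop its index. We first define curves that have the properties we want but violate \eqref{eq:marginal}. We then clip them so that \eqref{eq:marginal} holds exactly.

\subsection{Labels and Free Curves}

Set $\delta=1/100$. By Lemma \ref{lem:oned} we can fix $\delta'\in(0,\delta]$, depending only on $\kappa$, with $\delta'\max(1,s(0)/\sigma(0))^2\le1$. A further constant $\varepsilon\in(0,\delta]$ will be chosen in Lemma \ref{lem:slack}.

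Draw a \emph{label} $\y>0$ with density $2f$. For a value $y$ of the label, abbreviate $s=s(y)$ and define
\[
 \varphi_y(m)=\frac{\delta's^2\lambda}{1+s|\lambda|}\quad\text{with }\lambda=v'(m),\qquad
 \Gamma(d,s)=d+\delta s+\frac{\delta sd}{s+d}\quad(d\ge0).
\]
Differentiation gives the following bounds; the third uses Lemma \ref{lem:oned}:
\begin{equation}\label{eq:derivs}
\begin{gathered}
 |\varphi|<\delta s,\qquad|\partial_s\varphi|<\delta,\qquad0<\partial_m\varphi\le1,\\
 \partial_d\Gamma=1+\frac{\delta}{(1+d/s)^2},\qquad\delta\le\partial_s\Gamma\le2\delta.
\end{gathered}
\end{equation}
For $\xi\in\R$ define a point $T_y(\xi)\ge y$, a \emph{depth} $D_y(\xi)$ and a \emph{weight} $w_y(\xi)$ by
\[
\begin{gathered}
 \Gamma(T_y(\xi)-y,s)=\max(|\xi|,\delta s),\qquad D_y(\xi)=V(T_y(\xi))-V(y),\\
 w_y(\xi)=\begin{cases}s&\text{if }D_y(\xi)\le1,\\ 1/V'(T_y(\xi))&\text{if }D_y(\xi)>1.\end{cases}
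\end{gathered}
\]
By \eqref{eq:mills}, $|\xi|\le2s(1+D_y(\xi))$. Let $\xi_y>0$ be the point of depth one. By \eqref{eq:y1}, $0.7s\le\xi_y\le(2+2\delta)s$.

Given $\y=y$, draw a symmetric \emph{offset} $\xi$ from a mixture of two laws.
\begin{itemize}
\item With probability $1-\varepsilon$, the depth $D_y(\xi)$ is standard exponential and the sign of $\xi$ is uniform. This is the \emph{main part}.
\item With probability $\varepsilon$, the offset has density $p_y$ proportional to $(|\xi|(\xi_y-|\xi|))^{1/2}$ on $[-\xi_y,\xi_y]$. This is the \emph{bridge}.
\end{itemize}
We call $m\mapsto\xi+\varphi_{\y}(m)$ the \emph{free curve}, although its range is bounded. The bridge joins the two halves of the main part, and this yields a Poincar\'e inequality.

\begin{lemma}\label{lem:poincare}
For locally Lipschitz $g$,
\[
 \Var(g(\xi)\mid\y=y)\lesssim\varepsilon^{-1}\,\E[w_y(\xi)^2g'(\xi)^2\mid\y=y].
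\]
\end{lemma}

\begin{proof}
For $|\xi|\le\xi_y$, the Cauchy--Schwarz inequality gives
\[
 (g(\xi)-g(0))^2\le\int_{-\xi_y}^{\xi_y}\frac1{p_y}\int g'^2p_y\lesssim s^2\int g'^2p_y.
\]
On each of the two tails, write $g(\xi)=\gamma(D)$ as a function of the depth. There $|\mathrm d\xi/\mathrm dD|\le2w_y(\xi)$. Hardy's inequality states that
\[
 \int_1^\infty(\gamma(D)-\gamma(1))^2e^{-D}\dd D\le4\int_1^\infty\gamma'(D)^2e^{-D}\dd D.
\]
Together these estimates bound the mean of $(g(\xi)-g(0))^2$.
\end{proof}

\subsection{Guide Curves}

Large labels will have priority. The free curves with label above $y$ use up part of the mass allowed by \eqref{eq:marginal}, and we record what remains:
\[
 G_y(h,m)=\Pp\big(\y>y,\ \xi+\varphi_{\y}(m)\le h\big),\qquad A_y(h,m)=S(m-h)-G_y(h,m).
\]
Put $u=2S(y)$ and $L=L(y)=1-\log(1-u)$. By symmetry,
\begin{equation}\label{eq:sum}
 A_y(h,m)+A_y(-h,-m)=1-u.
\end{equation}
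Write $G_y=(1-\varepsilon)G^0+\varepsilon G^1$, where $G^0$ comes from the main part and $G^1$ from the bridge.

Both functions are $C^1$ in $(h,m)$, by dominated convergence. Indeed, by regularity the offset density for the label $z$ is $O(1+z)$. It is continuous except at $\pm\delta s(z)$. For fixed $(h,m)$, the equality $h-\varphi_z(m)=\pm\delta s(z)$ holds for at most two labels, since $s'<0$ and $|\partial_s\varphi|<\delta$.

Fix $y>0$ and $(h,m)$. For $z\ge y$ let $T(z)=T_z(h-\varphi_z(m))$, and let $D=V(T(y))-V(y)$. Suppose that $h\le0$. Then $h-\varphi_z(m)<\delta s(z)$, and so
\begin{equation}\label{eq:G0}
 G^0(h,m)=\int_y^\infty f(T(z))\dd z.
\end{equation}
Wherever $T(z)>z$, we have $\Gamma(T(z)-z,s(z))=\varphi_z(m)-h$. This gives $T(z)\le z+|h|$ and $T'=1+|s'|(\partial_s\Gamma-\partial_s\varphi)/\partial_d\Gamma$. By \eqref{eq:derivs},
\begin{equation}\label{eq:T}
 1\le T'\le2\ \text{ a.e.},\qquad S(y+|h|)\le G^0(h,m)\le S(T(y))\qquad(h\le0).
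\end{equation}
The case $h>0$ follows from the identity $G^0(h,m)=u-G^0(-h,-m)$, since $T(z)$ is unchanged by this reflection. In particular, for every $(h,m)$, the depth $V(T(z))-V(z)$ is nondecreasing in $z$.

The next lemma shows that $|v'(m)|$ is moderate wherever mass remains on both sides.

\begin{lemma}\label{lem:force}
If $A_y(h,m)\ge0$, then $m\le\max(h,0)+y+2\varepsilon s$. If also $A_y(-h,-m)\ge0$, then
\[
 \frac1s+|v'(m)|\lesssim\frac1{w_y(h-\varphi_y(m))},
\]
with a constant independent of $\varepsilon$.
\end{lemma}

\begin{proof}
We have $S(m-h)\ge(1-\varepsilon)G^0$. By \eqref{eq:T}, $G^0\ge S(y+|h|)$ when $h\le0$, and $G^0\ge2S(y)-S(T(y))\ge S(y)$ when $h>0$. The hazard rate is at least $1/s$ on $[y,\infty)$, so the first claim follows.

Let $T_*=\max(T(y),y_1)$, with $y_1$ as in \eqref{eq:y1}. We claim that $m\le T_*-s/10$. Note that $h\le T(y)-y+3\delta s$. If $h\le0$ or $T(y)\le y+s/2$, the first claim gives $m\le y+0.55s$, which suffices by \eqref{eq:y1}. Otherwise
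\[
 S(m-h)\ge0.99\,(2-e^{-1/2})S(y)\ge e^{0.3}S(y).
\]
The hazard rate is at most $1/s$ on $(-\infty,y]$. Hence $m-h\le y-0.3s$, and so $m\le T(y)-0.27s$.

The second hypothesis gives the same bound for $-m$. Since $T_*-s/10\ge y$, Lemma \ref{lem:oned} and \eqref{eq:mills} yield
\[
 |v'(m)|\lesssim r(T_*-s/10)\lesssim\frac{1+V(T_*)-V(T_*-s/10)}s.
\]
If $D\le1$, the right side is at most $2/s$. If $D>1$, it is at most $1/s+V'(T(y))$, and $1/s\le2V'(T(y))$ by \eqref{eq:y1}.
\end{proof}

The following estimate is the main step of the construction. It says that the free curves are strictly less crowded than \eqref{eq:marginal} permits.

\begin{lemma}\label{lem:slack}
One can choose $\varepsilon$, depending only on $\kappa$, so that at every zero of $A_y$,
\[
 \partial_hG_y\lesssim f(y)e^{-D},\qquad I(G_y)-\partial_hG_y\gtrsim\frac{f(y)e^{-D}}{(1+D)^2}.
\]
\end{lemma}

\begin{proof}
\emph{The main part.} Let $h\le0$. Differentiating \eqref{eq:G0} gives
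\[
 \partial_hG^0=\int_y^\infty q(z)\,V'(T(z))f(T(z))\dd z,
\]
where $q=1/\partial_d\Gamma$ if $T(z)>z$, and $q=0$ otherwise. Since $T'\ge1$, this is at most $f(T(y))=f(y)e^{-D}$.

Because $V'$ is increasing, every function $0\le j\le1$ on $\R$ satisfies $\int V'fj\le I(\int fj)$. Indeed, for a given value of $\int fj$, the left side is largest when $j$ is the indicator of a right half-line. Apply this with $j(T(z))=1/T'(z)$, and $j=0$ to the left of $T(y)$. We obtain
\[
 I(G^0)-\partial_hG^0\ge\int_y^\infty(1-q)\,V'(T)f(T)\dd z.
\]
By \eqref{eq:derivs} and \eqref{eq:mills}, $1-q\gtrsim(2+V(T(z))-V(y))^{-2}$. Using $T'\le2$,
\begin{equation}\label{eq:slack0}
 I(G^0)-\partial_hG^0\gtrsim f(y)\int_D^\infty\frac{e^{-x}}{(2+x)^2}\dd x\gtrsim\frac{f(y)e^{-D}}{(1+D)^2}.
\end{equation}
For $h>0$, the number $G^0(h,m)$ lies between $G^0(-h,-m)$ and $1-G^0(-h,-m)$. Hence $I(G^0(h,m))\ge I(G^0(-h,-m))$. The reflection preserves $\partial_hG^0$, so both estimates hold for all $h$.

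\emph{The bridge.} The depth is nondecreasing in $z$, so $\partial_hG^1=0$ if $D\ge1$. Let $D<1$. At a zero of $A_y$, \eqref{eq:sum} and Lemma \ref{lem:force} give $|v'(m)|\lesssim1/s(y)$. Therefore $|\varphi_z(m)|\lesssim s(z)^2/s(y)$. A label $z$ contributes only if $|h|\le3s(z)$, and $p_z(\xi)\lesssim|\xi|^{1/2}s(z)^{-3/2}$. Thus
\[
 \partial_hG^1\lesssim\int_y^\infty\frac{f(z)}{s(z)}B(s(z))\dd z,\qquad
 B(t)=\Big(\frac{|h|}t\Big)^{1/2}\mathbf 1_{\{|h|\le3t\}}+\Big(\frac t{s(y)}\Big)^{1/2}.
\]
By \eqref{eq:mills}, $f/s=-f'+f|s'|/s$. On $(0,s(y)]$, both $\sup B$ and $\int B(t)\dd t/t$ are bounded by absolute constants. Hence $\partial_hG^1\lesssim f(y)$.

Finally, $I(G_y)\ge(1-\varepsilon)I(G^0)$ by concavity. For small $\varepsilon$, the term $\varepsilon\,\partial_hG^1$ is absorbed by \eqref{eq:slack0}.
\end{proof}

We fix such an $\varepsilon$ from now on.

\begin{lemma}\label{lem:guide}
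There is a strictly increasing $C^1$ function $M_y:\R\to\R$ such that $A_y(h,m)$ has the sign of $M_y(h)-m$. It satisfies
\[
 h+y-2sL\le M_y(h)\le\max(h,0)+y+s,\qquad
 \frac1{M_y'(h)}\lesssim\begin{cases}(1+D)^2,&h\le0,\\ L^2,&h>0,\end{cases}
\]
where $D$ is the depth at the point $(h,M_y(h))$.
\end{lemma}

\begin{proof}
For fixed $h$ we have $(1-\varepsilon)S(y+|h|)\le G_y\le u<1$. So $A_y$ is positive for very negative $m$ and negative for very large $m$. By \eqref{eq:derivs}, $0\le-\partial_mG_y\le\partial_hG_y$. At a zero of $A_y$ we have $f(m-h)=I(G_y)$, and therefore
\[
 0<I(G_y)-\partial_hG_y=\partial_hA_y\le-\partial_mA_y\le I(G_y).
\]
The zero in $m$ is thus unique, and the implicit function theorem gives $M_y$. By Lemma \ref{lem:slack},
\[
 \frac1{M_y'}\le1+\frac{\partial_hG_y}{I(G_y)-\partial_hG_y}\lesssim(1+D)^2.
\]

Since $I$ is concave and $I(u/2)=f(y)$, we have $I(t)\ge f(y)(1-t)$ for $t\ge u/2$. If $h>0$, then $(1-\varepsilon)u/2\le G_y\le u$, so $I(G_y)\gtrsim f(y)e^{-L}$. Hence $\partial_hG_y\le I(G_y)/2$ once $D$ exceeds $L$ by a suitable constant. This proves $1/M_y'\lesssim L^2$ for $h>0$.

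The upper bound on $M_y$ comes from Lemma \ref{lem:force}. For the lower bound, $G_y\le u$ implies $M_y(h)\ge h+S^{-1}(u)$, and
\[
 y-S^{-1}(u)=\int_{u/2}^u\frac{\mathrm dt}{I(t)}\le\frac{-\log(1-u)}{f(y)}\le\frac{uL}{f(y)}=2sL.\qedhere
\]
\end{proof}

\subsection{The Rewired Curve}

Let $\ell_y=M_y^{-1}$, with the value $-\infty$ below the range of $M_y$. We call $\ell_y(m)$ the \emph{lower guide} and $-\ell_y(-m)$ the \emph{upper guide}. By \eqref{eq:sum}, the lower guide lies strictly below the upper one. Clip the free curve between them:
\begin{equation}\label{eq:Psi}
 \Psi(m)=\min\Big\{\max\big\{\xi+\varphi_{\y}(m),\ \ell_{\y}(m)\big\},\ -\ell_{\y}(-m)\Big\}.
\end{equation}
By Lemma \ref{lem:guide}, this is an increasing homeomorphism of $\R$. Replacing $\xi$ by $-\xi$ replaces $\Psi(m)$ by $-\Psi(-m)$. The guides do not depend on $\xi$.

\begin{theorem}\label{thm:rewire}
The curve \eqref{eq:Psi} satisfies \eqref{eq:marginal}. Consequently, for every $\tau$, the solution $h$ of \eqref{eq:system} has the same law for independent curves of this form as for the curves $m-Y_i$.
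\end{theorem}

\begin{proof}
Fix $(h,m)$, and write $A_y=A_y(h,m)$ and $\tilde A_y=A_y(-h,-m)$. Both are continuous and strictly increasing in $y\ge0$, with positive limits at infinity. Also $A_0+\tilde A_0=0$. If $A_y$ and $\tilde A_y$ are both positive, then $h$ lies strictly between the guides. For such a label, $\Psi(m)\le h$ exactly when $\xi+\varphi_y(m)\le h$.

Suppose that $A_0\le0$, and let $y_*$ be the zero of $A_y$. For labels below $y_*$, the point $h$ is below the lower guide, so $\Psi(m)>h$. Therefore
\[
 \Pp(\Psi(m)\le h)=G_{y_*}(h,m)=S(m-h).
\]
Suppose that $A_0>0$, and let $y_*$ be the zero of $\tilde A_y$. For labels below $y_*$, the point $h$ is above the upper guide, so $\Psi(m)\le h$. By \eqref{eq:sum},
\[
 \Pp(\Psi(m)\le h)=1-2S(y_*)+G_{y_*}(h,m)=A_{y_*}+G_{y_*}(h,m)=S(m-h).
\]
The last assertion is Lemma \ref{lem:replace}.
\end{proof}

\section{Risk Analysis for Deconvolution}\label{sec:risk}

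We can now prove the main result. We write $s(|Y|)^2$ for the vector with entries $s_i(|Y_i|)^2$, and use the same convention for other functions.

\begin{theorem}\label{thm:main}
For each $\kappa\ge1$ there is a constant $K(\kappa)$ with the following property. Let $Y_1,\dots,Y_n$ be independent with symmetric log-concave densities. Let $\bar Y$ be the MEM estimate \eqref{eq:mem} for symmetric log-concave priors that are $\kappa$-comparable to the true laws. Then, for every matrix $H$ and every $a\in\R^n$, the four quantities
\[
 \inf_g\E\big(\ip aY-g(HY)\big)^2,\quad\E\ip a{\bar Y-Y}^2,\quad\E\,\cR_a\big(\sigma(\bar Y)^2\big),\quad\E\,\cR_a\big(s(|Y|)^2\big)
\]
are within a factor $K(\kappa)$ of one another. In particular, if the priors are the true laws, then
\[
 \E\big[(\bar Y-Y)(\bar Y-Y)^T\big]\preceq K(1)\,\E\,\mathrm{Cov}(Y\mid HY).
\]
\end{theorem}

The variable $\cR_a(\sigma(\bar Y)^2)$ is obtained from the variances of the entropy maximizing measure by one weighted least squares problem. It is thus a computable squared error bar whose mean has the correct order.

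We will bound each of the four quantities by the next, and the last by the first. Lemmas \ref{lem:variance}--\ref{lem:slope} concern the solution $(h,\lambda,m)$ of \eqref{eq:system} for the rewired curves. In these lemmas the labels $y_1,\dots,y_n$ are fixed, and $\E_\xi$ and $\Pp_\xi$ refer to the independent offsets. Let
\[
 \rho_i=\sigma_i(m_i)^2\,\Psi_i'(m_i)
\]
be the slope $\mathrm dh_i/\mathrm d\lambda_i$ of the $i$th curve at the solution.

We use the following monotonicity twice. Suppose that two systems differ only in their $i$th curve. The differences of their solutions satisfy $\ip{\Delta h}{\Delta\lambda}=0$, and $\Delta h_j\Delta\lambda_j\ge0$ for $j\ne i$. Hence
\begin{equation}\label{eq:anti}
 \Delta h_i\,\Delta\lambda_i\le0.
\end{equation}

\begin{lemma}\label{lem:variance}
The slopes $\rho_i$ exist almost surely. The function $\Phi=\ip ah$ is odd and Lipschitz in $\xi$, and almost surely
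\begin{equation}\label{eq:gradient}
 \sum_iw_{y_i}(\xi_i)^2(\partial_{\xi_i}\Phi)^2\lesssim\cR_a(\rho).
\end{equation}
Consequently $\E_\xi\Phi^2\lesssim\E_\xi\cR_a(\rho)$. All of this remains true if one curve is replaced by a fixed linear relation $h_i=c\lambda_i$ with $c>0$.
\end{lemma}

\begin{proof}
Oddness follows from the symmetry of \eqref{eq:Psi}. For two offset vectors we can write $\Delta h=\tilde\rho\,\Delta\lambda+\zeta$, where the $\tilde\rho_i>0$ are secant slopes and $|\zeta_i|\le|\Delta\xi_i|$. Lemma \ref{lem:linear} and the boundedness of $J(\cdot)$ show that $\Phi$ is Lipschitz.

Vary $\xi_i$ alone. By \eqref{eq:anti}, at most one of the resulting points $(h_i,m_i)$ lies on a given guide. The free curve passes through that point for only one value of $\xi_i$. So, almost surely, no coordinate of the solution is at a junction of a free curve and a guide. Near such a solution the system is $C^1$, with positive slopes. The implicit function theorem and Lemma \ref{lem:linear} give $\partial_{\xi_i}\Phi=J_i(\rho)$ if the $i$th point is on its free curve, and $\partial_{\xi_i}\Phi=0$ otherwise.

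In the first case the point lies between the guides, so Lemma \ref{lem:force} gives
\[
 \rho_i=\frac{\delta'}{(1/s_i(y_i)+|\lambda_i|)^2}\gtrsim w_{y_i}(\xi_i)^2.
\]
This proves \eqref{eq:gradient}. By the Efron--Stein inequality and Lemma \ref{lem:poincare},
\begin{equation}\label{eq:tensor}
 \Var_\xi F\lesssim\E_\xi\sum_iw_{y_i}(\xi_i)^2(\partial_{\xi_i}F)^2
\end{equation}
for locally Lipschitz, square integrable $F$. Take $F=\Phi$, which has mean zero.
\end{proof}

It remains to bound the slopes. They can be large far out on a guide, so we first show that the solution rarely goes there.

\begin{lemma}\label{lem:tail}
For all $t,t'>0$ and each $i$, we have $\Pp_\xi(h_i\ge t,\ \lambda_i\ge t')\lesssim(tt')^{-3}$.
\end{lemma}

\begin{proof}
Replace the $i$th curve by $h_i=(t/t')\lambda_i$, and let $\Phi$ be the $i$th coordinate of the new solution $h$. Take $a$ to be the $i$th basis vector. The choice $J=a$ in \eqref{eq:thomson} bounds the right side of \eqref{eq:gradient} by $t/t'$. All moments of $\Phi$ are finite. Applying \eqref{eq:tensor} to the odd function $\Phi^3$ gives $\E_\xi\Phi^6\lesssim(t/t')\,\E_\xi\Phi^4$. By H\"older's inequality, $\E_\xi\Phi^6\lesssim(t/t')^3$.

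If the original solution has $h_i\ge t$ and $\lambda_i\ge t'$, then \eqref{eq:anti} forces $\Phi\ge t$. Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:slope}
For each $i$, we have $\E_\xi\rho_i\lesssim L_i(y_i)^4\sigma_i(y_i)^2$.
\end{lemma}

\begin{proof}
Drop the index, and write $\sigma=\sigma(y)$. On the free curve, $\rho\le s^2\lesssim\sigma^2$. By symmetry, it suffices to consider the event that the solution lies on the lower guide. There $\rho=\sigma(m)^2/M_y'(h)$. Lemmas \ref{lem:oned} and \ref{lem:guide} give
\[
 \sigma(m)\le\sigma+|m-y|\lesssim L\sigma+|h|.
\]

Suppose that $h\le0$. The free curve is below the guide, so $\xi\le h-\varphi_y(m)<\delta s$. Hence the depth at $(h,m)$ is at most $D_y(\xi)$, and $|h|\le|\xi|+\delta s\lesssim s(1+D_y(\xi))$. Thus $\rho\lesssim L^2\sigma^2(1+D_y(\xi))^4$, whose mean is $\lesssim L^2\sigma^2$.

Suppose that $h>0$, so that $\rho\lesssim L^2(L\sigma+h)^2$. If $h\ge t\ge2sL+\sigma$, then $m\ge y+\sigma$ by Lemma \ref{lem:guide}. Consequently
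\[
 \lambda\ge\int_0^\sigma\frac{\mathrm dx}{(\sigma+x)^2}=\frac1{2\sigma}.
\]
By Lemma \ref{lem:tail}, this event has probability $\lesssim(\sigma/t)^3$. So the mean of $h^2$ over the event under consideration is $\lesssim L^2\sigma^2$.
\end{proof}

The bound in Lemma \ref{lem:slope} can be much larger than $s_i(y_i)^2$, for example in the tail of a Gaussian. The difference disappears after averaging over the labels.

\begin{lemma}\label{lem:compare}
We have $\E\,\cR_a\big(L(\y)^4\sigma(\y)^2\big)\lesssim\E\,\cR_a\big(s(\y)^2\big)$.
\end{lemma}

\begin{proof}
In \eqref{eq:thomson}, minimize first over the coordinates other than $J_i$. This shows that, as a function of $\rho_i$ alone, $\cR_a$ has the form $c_0+c_1\rho_i/(\rho_i+t^2)$ with $c_1\ge0$ and $t>0$, or is a limit $c_0+c_1\rho_i$ of such functions. We replace one coordinate at a time and use homogeneity. It then suffices to find $k\lesssim1$ such that, for one coordinate and all $t>0$,
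\begin{equation}\label{eq:stieltjes}
 \E\frac{\omega}{\omega+t^2}\le\E\frac{k^2s^2}{k^2s^2+t^2},\qquad\text{where }\omega=L(\y)^4\sigma(\y)^2,\ s=s(\y).
\end{equation}
Rescale so that $s(0)=1$. Then $f(0)=1/2$ and $\sigma(0)\asymp1$. The variable $u=2S(\y)$ is uniform on $(0,1)$, and $u\le s\le1$. Also $\sigma(\y)\le\sigma(0)+\y$ and $\y\le-\log u$. Hence $\E\omega\le c$ for some $1\le c\lesssim1$.

If $t^2\ge4c$, the left side of \eqref{eq:stieltjes} is at most $c/t^2$. The right side is at least $\min(1/4,k^2/(16t^2))$, because $s\ge1/2$ with probability at least $1/2$. So any $k^2\ge16c$ will do.

Let $t^2<4c$, and put $\beta(t)=\E[t^2/(s^2+t^2)]$. Subtracting both sides of \eqref{eq:stieltjes} from $1$, we see that it follows for large $k$ from the two estimates
\begin{equation}\label{eq:two}
 \beta(t/k)\lesssim\frac{\beta(t)}k\quad(k\ge1),\qquad\beta(t)\lesssim\E\frac{t^2}{\omega+t^2}.
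\end{equation}

For the first, let $\pi(x)=\Pp(s\le x)$. Since $\pi(s(y))=2f(y)s(y)$, the ratio $\pi(x)/x$ is nondecreasing on $(0,1]$ and never exceeds $1$. Thus $k\pi(x/k)\le\pi(x)+x\mathbf 1_{\{x>1\}}$. Insert this in
\[
 \beta(t)=\int_0^\infty\pi(tx)\frac{2x}{(1+x^2)^2}\dd x
\]
to get $k\beta(t/k)\le\beta(t)+2t^2$. Finally, $t^2\lesssim\beta(t)$ because $s\le1$.

For the second, Jensen's inequality gives $\E[t^2/(\omega+t^2)]\gtrsim t^2$, which settles the case $t\ge1$. If $t<1$, choose $x$ with $s(x)=t$. We use $(rf)'=r^2f+2rf'$, then the bound $r\lesssim1+v'$ from Lemma \ref{lem:oned}, and then integration by parts:
\[
 \frac{\beta(t)}{2t^2}\le\int_0^xr^2f+r(x)f(x)\le2r(x)f(x)+2\int_0^xr\,(-f')\lesssim1+\int_0^xv''f.
\]
On $[0,x]$ we have $\sigma\gtrsim s\ge\max(t,u)$. The part where $u>1/2$ therefore contributes $\lesssim1$ to the last integral. Where $u\le1/2$ we have $L\le2$, so $t^2v''\lesssim t^2/(\omega+t^2)$. This proves \eqref{eq:two}.
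\end{proof}

The last lemma is a lower bound for all estimators.

\begin{lemma}\label{lem:lower}
Every measurable $g$ satisfies $\E(\ip aY-g(HY))^2\gtrsim\E\,\cR_a(s(|Y|)^2)$.
\end{lemma}

\begin{proof}
For one coordinate, let $\theta$ be the odd function with $\theta'(x)=r(|x|)$. Then $\theta(Y)$ has density $e^{-|x|}/2$. Reveal $\Theta=\theta(Y)+N$, where $N$ is independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Given $\Theta$, the variable $Y$ has a compactly supported $C^1$ density, with score
\[
 \chi=-V'(Y)+\pi\,r(|Y|)\tan(\pi N/2).
\]
By \eqref{eq:mills}, $|V'(x)|\le r(|x|)$, and $\log r(|x|)$ is a $1$-Lipschitz function of $\theta(x)$. So $r(|x|)$ varies by a factor of at most $e^2$ on the conditional support. The conditional density of $N$ is at most $e^2\cos^2(\pi x/2)$. Therefore $\mathcal I:=\E[\chi^2\mid\Theta]\lesssim r(|Y|)^2$ almost surely.

Do this independently for all coordinates. We may assume that $g$ is bounded. For $e\in E$, the function $g(H\,\cdot)$ is constant in the direction $e$. Integration by parts gives
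\[
 \E\Big[\big(\ip aY-g(HY)\big)\sum_ie_i\chi_i\ \Big|\ \Theta\Big]=-\ip ae.
\]
Given $\Theta$, the $\chi_i$ are independent and centred. By the Cauchy--Schwarz inequality and \eqref{eq:thomson}, the conditional risk is at least $\cR_a(1/\mathcal I)\gtrsim\cR_a(s(|Y|)^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By the appendix, we may assume that all the laws are regular. Use Theorem \ref{thm:rewire} and Lemma \ref{lem:variance}, then concavity, and then Lemmas \ref{lem:slope} and \ref{lem:compare}. Since $\y$ has the law of $|Y|$, we get
\[
 \E\ip a{\bar Y-Y}^2\lesssim\E\,\cR_a(\rho)\le\E\,\cR_a(\E_\xi\rho)\lesssim\E\,\cR_a(s(|Y|)^2).
\]
By Lemma \ref{lem:lower}, the right side is at most a constant times the optimal risk. The optimal risk is at most the left side.

It remains to show that $\E\,\cR_a(\rho)=\E\,\cR_a(\sigma(\bar Y)^2)$. Let $h^\tau$ solve \eqref{eq:system} with parameter $\tau$. For either family of curves, Lemma \ref{lem:linear} gives
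\[
 \tau^{-1}\ip a{h^0-h^\tau}=\cR_a(\tilde\rho),
\]
where $\tilde\rho$ is a vector of secant slopes. By Theorem \ref{thm:rewire}, the left side has the same mean for both families. Let $\tau\to0$. For the original curves, $\tilde\rho\to\sigma(\bar Y)^2$ boundedly. For the rewired curves, $\tilde\rho\to\rho$ almost surely. By Lemma \ref{lem:guide} and the depth comparison in the proof of Lemma \ref{lem:slope}, every slope of the $i$th curve is $\lesssim(\sup\sigma_i^2)(L_i+D_{\y_i}(\xi_i))^2$. This bound is integrable, so dominated convergence gives the equality.
\end{proof}

\section{Comparisons}\label{sec:compare}

The two standard substitutes for the posterior mean do not satisfy Theorem \ref{thm:main}. Both fail already when $X$ is uniform on $[-1,1]^d$.

\medskip\noindent\textbf{Wiener filtering.} Let $d$ be even, and consider the noiseless periodic blur $b_i=(X_i+X_{i+1})/2$. Its null space is spanned by the alternating vector. The best linear estimator has error $1/(3d)$ at each pixel. Here $s(|X_i|)=1-|X_i|$ is uniform on $[0,1]$. By Theorem \ref{thm:main}, the error of MEM at each pixel is of order
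\[
 \E\Big(\sum_i(1-|X_i|)^{-2}\Big)^{-1}\le\E\min_i(1-|X_i|)^2\le\frac2{d^2}.
\]

\medskip\noindent\textbf{MAP estimation.} Let $B=d^{-1}\sum_iX_i$ be the mean brightness, and let $b=B+Z$ with $Z$ standard Gaussian. Every MAP estimate has mean brightness equal to the projection of $b$ onto $[-1,1]$. Its error for $B$ is therefore of order one. The optimal error is at most $\Var B=1/(3d)$, so the error of MEM is $O(1/d)$.

\begin{remark}
Consider the regression model $z=A\beta+Y$, with a fixed design $A$ of full column rank and independent symmetric log-concave errors of known laws. Take $E=\operatorname{range}A$. The estimator $\bar\beta=\argmin_\beta\sum_iv_i(z_i-(A\beta)_i)$ satisfies $A(\bar\beta-\beta)=Y-\bar Y$. The first quantity in Theorem \ref{thm:main} is the risk of the best equivariant estimator of $\ip a{A\beta}$, which is the minimax risk \cite{Kiefer}. So $\bar\beta$ is minimax up to the factor $K(1)$, for every design and every linear functional of $\beta$.
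\end{remark}

\section{The Role of the Prior}\label{sec:prior}

Besides uniform priors, \cite{RCHMS} uses exponential priors and proposes learned, correlated ones. Theorem \ref{thm:main} extends to neither class.

\begin{theorem}\label{thm:sharp}
In each of the following cases, MEM uses the true laws of the image and the noise.
\begin{enumerate}
\item[(a)] Let $X_0,\dots,X_d$ be independent, with a common log-concave density that is not symmetric about its mean. There is a variance for independent Gaussian noises $Z_i$ with the following property. Given $b_i=X_0+X_i+Z_i$ for $1\le i\le d$, the MEM risk for $X_0$ is bounded away from zero as $d\to\infty$, while the optimal risk is $O(1/d)$.
\item[(b)] Let $(W,U)$ be uniform on the symmetric convex body $\{(w,x)\in\R^d\times\R:\|w\|+|x|\le1\}$. Observe $W$ and $b=U+Z$, with $Z$ independent and Gaussian of variance $48/d^3$. For large $d$, the MEM risk for $U$ is at least $cd$ times the optimal risk, where $c>0$ is absolute.
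\item[(c)] Let $X_1,X_2$ be independent uniform signs, and let $b=X_1+2X_2$. The optimal risk for $X_1$ is zero, and the MEM risk is positive.
\end{enumerate}
\end{theorem}

Thus, for independent pixels with a common log-concave density and Gaussian noise, MEM is optimal up to a constant for all matrices, noise levels and functionals \emph{if and only if} that density is symmetric.

\begin{proof}
(a) We may centre the $X_i$. The average of the $b_i$ has risk $O(1/d)$. Let $\psi$ be the derivative of the Cram\'er transform of $N_i=X_i+Z_i$; it is Lipschitz. Eliminating the other variables in \eqref{eq:mem} gives
\[
 \frac1d\,v'(\bar X_0)=\frac1d\sum_{i=1}^d\psi(N_i+X_0-\bar X_0).
\]
Suppose that the risk tends to zero along a subsequence. Then the left side tends to $0$ in probability, and the right side tends to $\E\psi(N_1)$. So it suffices to find a noise level with $\E\psi(N_1)\ne0$.

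After rescaling, $N_1=Z+tX$ with $Z$ standard Gaussian and $t>0$ at our disposal. Let $\Lambda$ be the logarithmic moment-generating function of $X$. Then $\psi(x)$ solves $\psi+t\Lambda'(t\psi)=x$, and $|\psi(x)|\le|x|$. Since $X$ is not symmetric, it has a first nonzero odd cumulant $c_k$, with $k\ge3$.

The function $t\psi$ is analytic in $(t^2,tx)$ near the origin, by the implicit function theorem. Hence, for small $t$ and $|x|\le t^{-1/2}$,
\[
 \psi(x)=x+\sum_{j=1}^kt^jP_j(x)-\frac{c_kt^kx^{k-1}}{(k-1)!}+O\big(t^{k+1}(1+|x|)^{k+2}\big),
\]
where the $P_j$ are odd polynomials. The odd moments of $X$ of order below $k$ vanish, so $\E P_j(N_1)=O(t^k)$. The event $|N_1|>t^{-1/2}$ contributes less than any power of $t$. Therefore
\[
 \E\psi(N_1)=-\frac{c_k\,\E Z^{k-1}}{(k-1)!}\,t^k+O(t^{k+1}),
\]
which is nonzero for small $t$.

(b) The estimator $b$ has risk $48/d^3$. The entropy maximizing measure is a tilt of the prior by $e^{\ip\lambda w+\tau x}$. Its mean is $(W,\bar U)$, and $\tau=d^3(b-\bar U)/48$. By symmetry $\bar U$ has the sign of $\tau$, so $|\tau|\le d^3|b|/48$.

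Let $F$ be the moment-generating function of one coordinate of the uniform law on the unit ball of $\R^d$. It satisfies $F''+(d+1)F'/t=F$. The increasing function $q=F'/F$ thus obeys $1-q^2-(d+1)q/t\ge0$. The sections of the body are balls of radius at most one, so $\|W\|\le q(\|\lambda\|)$. It follows that
\[
 \|\lambda\|\,q(\|\lambda\|)\ge\frac{(d+1)\|W\|^2}{1-\|W\|^2}.
\]

The variables $d|U|$ and $d(1-\|W\|-|U|)$ converge in law to independent standard exponentials. So the event
\[
 |U|\ge1/d,\qquad\|W\|\ge1-2/d,\qquad|Z|\le1/d
\]
has probability bounded below. On this event, for large $d$, we have $\|\lambda\|q(\|\lambda\|)\ge d^2/8$ and $|\tau|\le d^2/16$. Under the tilted measure, $x$ has a log-concave density proportional to $e^{\tau x}(1-|x|)^dF(\|\lambda\|(1-|x|))$. Its logarithm decreases at rate at least $d^2/16$ on both sides of the origin. Hence $|\bar U|\le16/d^2$, and the MEM risk is at least a constant times $d^{-2}$.

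(c) The value of $b$ determines $X$. When $b=1$ we have $X=(-1,1)$, whereas MEM returns $(\tanh\lambda,\tanh2\lambda)$ for some $\lambda>0$.
\end{proof}

\section{Conclusion}

For independent symmetric log-concave pixels and noise, one convex MEM problem reconstructs every linear feature of the image as accurately as the posterior mean, up to a universal factor in mean square. This class includes the uniform priors with quadratic fidelity used in \cite{RCHMS}. The guarantee is an average over images drawn from the model, and it assumes that the blur is known. We have not computed $K(1)$, and the value given by our proof is large.

Theorem \ref{thm:sharp} shows that an exact prior does not by itself make MEM nearly optimal. It would be useful to know which further correlated priors retain the guarantee, and whether a correction that depends on the blur restores it for asymmetric priors.

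\appendix
\section{Removing the Regularity Assumption}

Fix $n$, $H$ and $a$. Convolve each true density and each prior density with a Gaussian of variance $t$, multiply by $e^{-tx^2/2}$, and normalize. The resulting densities are symmetric and regular, with $t\le V''\le t+1/t$.

We first check that, for small $t$, they remain comparable with a constant depending only on $\kappa$. Let $v_{(1)},v_{(2)}$ be the Cram\'er transforms of two $\kappa$-comparable laws. By Lemma \ref{lem:oned}, comparability amounts to the relation
\[
 v_{(1)}'+1/\sigma_{(1)}(0)\asymp v_{(2)}'+1/\sigma_{(2)}(0)
\]
on the positive half of the support. After convolution, the derivatives $\lambda_j$ at $y\ge0$ satisfy $\lambda_j=v_{(j)}'(y-t\lambda_j)$. If $\lambda_1\ge\lambda_2$, then
\[
 \lambda_1\le v_{(1)}'(y-t\lambda_2)\lesssim\lambda_2+1/\sigma_{(2)}(0).
\]
The other case is symmetric, so the relation is preserved.

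Multiplying a density $f$ by $e^{-tx^2/2}$ changes its Mills ratio to
\[
 \int_0^\infty\frac{f(y+x)}{f(y)}\,e^{-txy-tx^2/2}\dd x.
\]
Both factors are nonincreasing, log-concave and equal to $1$ at $x=0$. As in \eqref{eq:y1}, the integral of such a function is comparable to the point where it equals $1/e$. So the integral of the product is comparable to the smaller of the two integrals. This step also preserves comparability.

Now let $t\to0$, and couple the true variables through their quantiles. Then $Y^t\to Y$ almost surely, with bounded fourth moments. The Mills ratios, the Cram\'er transforms and the first two derivatives of the latter converge locally uniformly in the interior of the support. The point $\bar Y$ is the unique minimizer in \eqref{eq:mem} and is interior. By convexity, $\bar Y^t\to\bar Y$ almost surely.

Since $v_i'(m)$ has the sign of $m$, we can write $\bar Y-Y=\tilde\rho\lambda-Y$ with $\tilde\rho>0$ and $\lambda\in E^\perp$. The same holds for each $t$. Lemma \ref{lem:linear} then gives $\|\bar Y^t\|\le c_H\|Y^t\|$, with $c_H$ depending only on $H$. We also have $\cR_a(\rho)\le\sum_i\rho_ia_i^2$, $\sigma(m)\le\sigma(0)+|m|$ and $s\le s(0)$. By uniform integrability, the last three quantities in Theorem \ref{thm:main} converge.

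Finally, the infimum defining the optimal risk may be restricted to bounded continuous $g$. For each such $g$, the inequality of Lemma \ref{lem:lower} passes to the limit. All the inequalities of the theorem therefore hold without the regularity assumption.

\end{document}
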